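\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness and hidden convexity of the\\ partial correlation graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial correlation graphical lasso (PCGLASSO) gives scale invariant sparse estimates of a Gaussian precision matrix, at the price of a non-convex objective. This paper determines how high that price is. First, the problem is NP-hard to approximate within any constant factor, and so is its analogue for every penalty on the partial correlations comparable to $|x|^q$ with $0<q<2$. Second, there is a sharp transition in the penalty parameter $\rho$. In dimension $p$, with no diagonal penalty, the objective is strictly convex in the precision matrix for all data when $2\rho p^2<1$, and NP-hard to minimise when $\rho\asymp p^{-a}$ with $0\le a<2$. If the eigenvalues of the partial correlation matrix are bounded by $p^b$, the critical exponent is $(1+3b)/2$. Third, for samples from a sparse, well conditioned model, global optimisation is unnecessary: every stationary point attains the usual sparse rate of estimation. When the dimension exceeds the sample size, this holds after adding a simple cap on the diagonal.
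\end{abstract}

Suppose that a sparse $p\times p$ precision matrix $\Theta$ is to be estimated from a sample covariance matrix $S$. The graphical lasso (GLASSO) does this by solving a convex problem, but the graph it selects depends on the units of the variables. \citet{crs} removed this dependence by moving the penalty to the partial correlations. Write $\Theta=\xi\Delta\xi$, where $\xi$ is diagonal with entries $\xi_i=\Theta_{ii}^{1/2}$ and $\Delta$ has unit diagonal. Their scale invariant estimates minimise
\begin{equation}\label{eq:F}
F(\Theta)=-\log\det\Delta-2c\sum_i\log\xi_i+\tr(S\Theta)+\rho\sum_{i\ne j}\phi(|\Delta_{ij}|)
\end{equation}
over the set $\mathcal S$ of positive definite matrices. Here $\rho\ge0$ and $c>0$, with $c=1$ leaving the diagonal unpenalised. The choice $\phi(t)=t$ is the partial correlation graphical lasso (PCGLASSO).

The PCGLASSO objective is convex in each of $\Delta$ and $\xi$, but not in the pair. \citet{cm} proposed an alternating algorithm for it, and showed that a minimiser exists for a Gaussian sample of size $n\le p$ when $c<(n-1)/p$. \citet{bogdan} gave a second alternating algorithm and an example with two global minimisers. They proved uniqueness when all sample correlations are $O(p^{-3/2})$, and when $\rho$ and $1-c$ lie below unspecified thresholds that depend on $S$. They also proved consistency for fixed $p$. Neither algorithm is guaranteed in general to find more than a stationary point, and \citet{carter26} identifies computation as the main challenge for this family of estimates. Three questions arise. Can some better algorithm find the global optimum? For which penalty parameters is the non-convexity real? And does it matter for estimation?

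We answer all three. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm comes within a constant factor of the optimal penalised deviance. As $\rho$ decreases, the problem passes at an explicit power of $p$ from NP-hard to strictly convex, the convexity being in $\Theta$ rather than in $(\Delta,\xi)$. And for sparse Gaussian models all stationary points are accurate, with $p$ allowed to grow.

Hardness is known for regression with concave penalties \citep{chen14,chen17} and with a ratio of norms \citep{tao}. Those results do not apply to (\ref{eq:F}), where $\phi$ may be convex and the only input is a covariance matrix. The main new step here is to show that hubs turn a convex penalty on partial correlations into a concave penalty on regression coefficients. Our statistical result follows the approach of \citet{lw}, who bound the error of all stationary points for penalties that are separable in the entries of $\Theta$. The PCGLASSO penalty is not of that form.

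Section \ref{sec:hard} states the hardness result and Section \ref{sec:convex} locates the transition to convexity. Section \ref{sec:stat} studies stationary points under Gaussian sampling, and Section \ref{sec:disc} discusses what remains open. Proofs are in the appendices. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$.

\section{Computational hardness}\label{sec:hard}

Rescaling the variables adds a constant to $F$, so an approximation factor needs a baseline. Let $F_0$ denote (\ref{eq:F}) with $\rho=0$. For positive definite $S$, define the \emph{penalised deviance} and its optimal value by
$$D(\Theta)=F(\Theta)-\inf_{\mathcal S}F_0,\qquad D^*=\inf_{\mathcal S}D .$$
Both are non-negative and scale invariant. For the PCGLASSO with $c=1$,
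$$D(\Theta)=\tr(S\Theta)-\log\det(S\Theta)-p+\rho\sum_{i\ne j}|\Delta_{ij}|.$$

Say that $\phi$ has \emph{order} $q$ if $\phi(t)\asymp t^q$ on $[0,1)$. The lasso penalty has order 1. So do the SCAD and MCP penalties with fixed parameters and, after subtracting a constant, the spike-and-slab penalty of \citet{arenaza} with fixed spike width and fixed slab weight below 1. The bridge penalty $t^q$ has order $q$.

The penalty parameter is not part of the input. It is a prescribed sequence $\rho=\rho_p\asymp p^{-a}$, for example a constant. In the hardness statements all exponents are rational, and $\rho_p$ is rational and computable in time polynomial in $p$.

\begin{theorem}\label{thm:hard}
Fix $c>0$, a penalty $\phi$ of order $q\in(0,2)$, and $\rho_p\asymp p^{-a}$ with $0\le a<1-q/2$. For every constant $K>1$ it is NP-hard, given a rational positive definite $S$ and a rational $\tau>0$, to distinguish $D^*\le\tau$ from $D^*\ge K\tau$.

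Moreover, unless every problem in NP can be solved in quasi-polynomial time, no polynomial time algorithm approximates $D^*$ within a factor $\exp\{(\log p)^{1-\varepsilon}\}$, for any fixed $\varepsilon>0$.
\end{theorem}

Appendix \ref{app:hard} contains the proof. For fixed $K$, the entries of $S$ are ratios of polynomially bounded integers and its condition number is polynomial in $p$. When $\phi$ can be evaluated efficiently, the proof also rules out finding a matrix with $D(\Theta)\le KD^*$. For the PCGLASSO the theorem covers every $c>0$, every constant $\rho>0$, and $\rho$ as small as $p^{-1/2+\varepsilon}$.

The mechanism can be seen in a star. A hub joined equally to $M$ leaves, with no edges among the leaves, has partial correlations of size at most $M^{-1/2}$. Its penalty is therefore $O(\rho M^{1-q/2})$ however strongly it explains the leaves. We take the leaves to be noisy copies of a response and the candidate hubs to be predictors. The regression coefficient of hub $h$ is then proportional to a product $\xi_h\Delta_{hj}$, in which the likelihood charges for $\xi_h^2$ and the penalty charges for $|\Delta_{hj}|^q$. As in product parameterisations of regression \citep{hoff}, the effective charge on the product is a power, here
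$$s=\frac{2q}{2+q}.$$
This is below 1 exactly when $q<2$. So, in choosing its hubs, the PCGLASSO has to solve an $l_{2/3}$ minimisation problem.

\section{Convexity threshold}\label{sec:convex}

To describe where hardness begins, we allow a scale invariant bound on the largest eigenvalue of $\Delta$. For $\Lambda\ge1$ let
$$\mathcal C_\Lambda=\{\Theta\in\mathcal S:\|\Delta\|\le\Lambda\}=\{\Theta\in\mathcal S:\Theta\preceq\Lambda\diag(\Theta)\}.$$
This is a convex cone, and $\mathcal C_p=\mathcal S$. It places no lower bound on the eigenvalues. For example, $\mathcal C_2$ contains every precision matrix with a bipartite graph, since the spectrum of $\Delta$ is then symmetric about 1. This includes the star and hub graphs tested by \citet{cm}.

\begin{theorem}\label{thm:threshold}
Let $\phi(t)=t^q$ with $1\le q<2$. Put $\gamma_1=2$, and $\gamma_q=q^3/(q-1)$ for $q>1$.
\begin{enumerate}
\item[(a)] For every $S$, the objective $F$ is strictly convex in $\Theta$ on $\mathcal C_\Lambda$ whenever
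$$\max\{1-c,0\}\,\Lambda+\gamma_q\,\rho\,p^{1-q/2}\Lambda^{1+q/2}<1 .$$
\item[(b)] Let $c=1$, $\Lambda=p^b$ with $0<b\le1$, and $\rho_p\asymp p^{-a}$ with
$$0\le a<a^*:=1-q/2+b\,(1+q/2).$$
Then it is NP-hard, given a rational positive definite $S$, to compute the minimum of $F$ over $\mathcal C_\Lambda$ to within additive error 1.
\end{enumerate}
\end{theorem}

This is proved in Appendix \ref{app:threshold}. For $c=1$ the two parts match, because the condition in (a) holds for all large $p$ when $a>a^*$. For the PCGLASSO, $a^*=(1+3b)/2$.

The case $b=1$ is the unconstrained problem. With $c=1$ and $2\rho p^2<1$, the PCGLASSO has exactly one stationary point for every positive definite $S$. This replaces the data dependent threshold of \citet[Theorem 2(ii)]{bogdan} with a universal one, and part (b) shows that tractability ends at this power of $p$. At the other extreme, for bounded $\Lambda$, convexity holds up to $\rho$ of order $p^{-1/2}$. This is where the range of Theorem \ref{thm:hard} ends.

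\section{Stationary points}\label{sec:stat}

From now on $\phi(t)=t$. Let $S$ be the centred sample covariance matrix, with divisor $n$, of $n$ independent $N_p(\mu,\Sigma)$ vectors, where $p\ge2$. Write $\Theta^*=\Sigma^{-1}$, with unit diagonal version $\Delta^*$. Assume that the correlation matrix of $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$.

Let $\mathcal E$ be the edge set of the true graph and $d$ its maximum degree. Let $\omega$ be the larger of 1 and the top eigenvalue of its adjacency matrix. If there is at least one edge then $\sqrt d\le\omega\le d$, and $\omega\le2\sqrt d$ for a forest.

\subsection{Accuracy and uniqueness}

We minimise $F$ over the scale invariant feasible set
$$\mathcal F_L=\{\Theta\in\mathcal S: S_{ii}\Theta_{ii}\le L\text{ for all }i\}.$$
Taking $L=\infty$ gives the ordinary PCGLASSO. A finite $L$ caps a plug-in estimate of each variance inflation factor, in the spirit of the proposal of \citet{carter26} to penalise these factors when $S$ is singular. Since
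$$F(\Theta)\ge-\log\det\Delta-2c\sum_i\log\xi_i+\lambda_{\min}(S)\sum_i\xi_i^2,$$
the sublevel sets are compact, and a minimiser exists, if $S$ is positive definite or if $L<\infty$ and all $S_{ii}>0$.

A point $\hat\Theta\in\mathcal F_L$ is \emph{stationary} if the one-sided derivative of $F$ at $\hat\Theta$ towards every $\Theta\in\mathcal F_L$ is non-negative. This is equivalent to stationarity in $(\Delta,\xi)$, because $F$ is locally Lipschitz and the change of variables is a diffeomorphism. Error is measured by
$$J(\hat\Theta)=\tr(\Sigma\hat\Theta)+\tr(\Theta^*\hat\Theta^{-1})-2p,$$
which is twice the sum of the two Kullback--Leibler divergences between the true and fitted centred distributions.

\begin{theorem}\label{thm:stat}
Let $2\kappa\le L\le\infty$. There is a constant $C$, depending only on $\kappa$ and $L$, with the following property. Suppose that
$$C\sqrt{\frac{\log p}{n}}\le\rho\le\frac1{C\omega},\qquad |1-c|\le\rho,$$
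and, if $L=\infty$, that $n\ge Cp$. Then the following hold with probability at least $1-p^{-2}$.
\begin{enumerate}
\item[(a)] Every stationary point of $F$ on $\mathcal F_L$ satisfies
$$J(\hat\Theta)\le C(p+|\mathcal E|)\rho^2,\qquad\sum_{\{i,j\}\in\mathcal E}|\hat\Delta_{ij}-\Delta^*_{ij}|\le C(p+|\mathcal E|)\rho .$$
\item[(b)] If also $(p+|\mathcal E|)\rho^2\le1/C$, the global minimiser is the only stationary point.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:stat}. No irrepresentability condition is needed, and the value $c=1-4/n$ recommended by \citet{crs} is allowed. With $\rho\asymp\sqrt{\log p/n}$, part (a) gives the rate $(p+|\mathcal E|)\log p/n$, which \citet{rothman} obtained for the squared Frobenius error of the GLASSO. With a cap, it requires only that $n$ be a large multiple of $\omega^2\log p$, so $p$ may be far larger than $n$.

When its subproblems are solved exactly, all limit points of the alternating algorithm are stationary \citep[Corollary 14.8]{beck}. Part (a) therefore applies to them from any starting value. Under (b), the algorithm converges to the global optimum from any starting value. For bounded degree, (b) allows $\rho$ up to a constant times $p^{-1/2}$.

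Adding the cap to Algorithm 2 of \citet{cm} takes one line. After each proximal step, replace $\xi_i$ by $\min\{\xi_i,\sqrt{L/S_{ii}}\}$.

\subsection{Small samples without the cap}

For $n\le p$, the existing way to obtain a minimiser is to take $c<(n-1)/p$. The next result, proved in Appendix \ref{app:collapse}, shows that no choice of $c$ can substitute for the cap.

\begin{proposition}\label{prop:collapse}
Let $2\le n\le p/2$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon$, simultaneously for all $c>0$ and $\rho\ge0$, every global minimiser of $F$ on $\mathcal S$ satisfies
$$\sum_{\{i,j\}\in\mathcal E}\hat\Delta_{ij}^2\le\frac{8dn}{\varepsilon}\Big(3+\log\frac{\kappa p}{n}\Big).$$
\end{proposition}

Take a chain with all partial correlations equal to $1/4$, and let $\log p\ll n\ll p$. The bound is $o(p)$, so the uncapped PCGLASSO shrinks almost all true partial correlations to nearly zero, however it is tuned. By Theorem \ref{thm:stat}, every stationary point of the capped problem estimates them with average error $O(\sqrt{\log p/n})$.

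\section{Discussion}\label{sec:disc}

The non-convexity of the PCGLASSO cannot be removed by a better algorithm or parameterisation, unless $\mathrm P=\mathrm{NP}$. Its source is the low cost of a strong hub, the same feature that makes the method attractive for hub detection. Local algorithms are nevertheless justified for sparse, well conditioned models. When $p$ is much larger than $n$, the results support keeping $c$ near 1 and capping the diagonal.

Some questions remain. Theorem \ref{thm:hard} does not cover the $l_0$ or ridge penalties. Theorem \ref{thm:threshold}(b) gives additive hardness only and uses exponentially ill conditioned inputs, and the critical exponent for fixed $c<1$ is not determined. Theorem \ref{thm:stat} requires a cap above the true variance inflation factors, and it does not bound the number of iterations needed to approach a stationary point.

\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

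Throughout this appendix $s=2q/(2+q)\in(0,1)$.

\subsection{A gap problem for linear equations}

A Label Cover instance consists of a bipartite graph with parts $U,V$, a finite set of labels, and a map $\pi_{uv}$ from labels to labels for each edge $uv$. A labelling of the vertices satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The \emph{value} is the largest fraction of edges that can be satisfied.

We use the following standard consequence of the PCP and parallel repetition theorems \citep{almss,raz}. For $0<\delta\le1/2$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(\log(1/\delta))}$ to a biregular instance whose value is 1 if the formula is satisfiable and at most $\delta$ otherwise. We may assume the graph is regular. Indeed, replacing each $u$ by $|V|$ copies, each $v$ by $|U|$ copies, and each edge by all edges between the copies preserves the value.

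Following \citet{abss}, introduce a variable $\beta_{w,l}$ for each vertex $w$ and label $l$, with equations
$$\sum_l\beta_{w,l}=1\quad\text{for all }w,\qquad\sum_{l:\,\pi_{uv}(l)=l'}\beta_{u,l}-\beta_{v,l'}=0\quad\text{for all edges }uv\text{ and labels }l'.$$
Write these as $A\beta=y$ with $A\in\{0,\pm1\}^{m\times N}$ and $y\in\{0,1\}^m$, and let $k$ be the number of vertices. If the value is 1, there is a solution in $\{0,1\}^N$ with $k$ ones. The converse is the usual list decoding argument.

\begin{lemma}\label{lem:lc}
For $K\ge1$ put $\tau_1=(16K)^{-1/(1-s)}$ and $\tau_2=(\tau_1/(16K))^{1/(1-s)}$. If some real $\beta$ has $\|A\beta-y\|\le\tau_1/2$ and $\sum_h|\beta_h|^s\le Kk$, then the value exceeds $\tau_2^s/(16K)$.
\end{lemma}

\begin{proof}
Call $w$ light if $\sum_l|\beta_{w,l}|^s\le8K$. At most $k/8$ vertices are not light, so at least $3/4$ of the edges have two light ends. If some of the coordinates of a light vertex have a sum of absolute value at least $t$, then one of them has absolute value at least $(t/(8K))^{1/(1-s)}$.

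Hence each light $v\in V$ has a label $l'$ with $|\beta_{v,l'}|\ge\tau_1$. Assign it this label. Each light neighbour $u$ then has a label $l$ with $\pi_{uv}(l)=l'$ and $|\beta_{u,l}|\ge\tau_2$. At most $8K\tau_2^{-s}$ labels of $u$ meet this last bound. Choosing one of them at random for each $u$ satisfies, in expectation, a fraction at least $3\tau_2^s/(32K)$ of the edges.
\end{proof}

\subsection{From linear equations to a covariance matrix}

Call the first $N$ of the $p$ variables hubs and the other $M=p-N$ leaves. Let $\sigma$ be the largest integer power of 2 with $\sigma^2\le p^{-a-q/2}$. For a positive integer $R$, define
$$B=\big(A\ \ \ \sigma y\one_M^\T\big),\qquad S=I+R\,B^\T B,\qquad T=\sigma^2M .$$

\begin{lemma}\label{lem:transfer}
There is a positive integer $C$, depending only on $c$, $\phi$ and the sequence $\rho_p$, such that the following hold whenever $1\le k\le N$, $K\ge1$ and $p\ge\nu^C$, where $\nu=2\max\{m,N,K,R\}$.
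\begin{enumerate}
\item[(i)] If $A\beta=y$ for some $\beta\in\{0,1\}^N$ with $k$ ones, then some $\Theta\in\mathcal C_{N+1}$ has $D(\Theta)\le CkT$.
\item[(ii)] If some $\Theta\in\mathcal S$ has $D(\Theta)\le KkT$, then some $\beta\in\mathbb R^N$ has
$$\sum_h|\beta_h|^s\le CKk,\qquad\|A\beta-y\|^2\le CKk/R .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants depend only on $c$, $\phi$ and $\rho_p$. We have $M\ge p/2$ and
$$T\asymp\rho M^{1-q/2}\asymp p^{1-a-q/2}.$$
Thus $T$ and $1/\sigma$ grow like positive powers of $p$. By taking $C$ large, any fixed positive power of $p$ can be made to exceed any fixed polynomial in $\nu$. We use this without further comment.

Let $g(x)=x^2-2c\log x-c+c\log c$. Since $g(\sqrt c)=g'(\sqrt c)=0$ and $g''\ge2$, we have $g(x)\ge(x-\sqrt c)^2$. The function $G=F-p(c-c\log c)$ is a sum of four non-negative terms,
\begin{equation}\label{eq:G}
G(\Theta)=-\log\det\Delta+\sum_ig(\xi_i)+R\tr(B\Theta B^\T)+\rho\sum_{i\ne j}\phi(|\Delta_{ij}|).
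\end{equation}
The difference $G-D=\inf F_0-p(c-c\log c)$ is therefore a non-negative constant. Evaluating $F_0$ at $cS^{-1}$ bounds it by $\log\det S+(1-c)\sum_i\log(S^{-1})_{ii}$. The sum lies in $[-\log\det S,0]$, by Hadamard's inequality and $S\succeq I$. As $B$ has $m$ rows and $\|B\|_F^2\le m(N+T)$,
\begin{equation}\label{eq:GD}
0\le G-D\le(1+c)\,m\log\big(1+Rm(N+T)\big)\le T .
\end{equation}

\emph{Part (i).} Take
$$\Theta=c\begin{pmatrix}I_N+T\beta\beta^\T&-\sigma\beta\one^\T\\-\sigma\one\beta^\T&I_M\end{pmatrix}
=c\begin{pmatrix}I_N&0\\0&0\end{pmatrix}+c\,YY^\T,\qquad Y=\begin{pmatrix}-\sigma\beta\one^\T\\I_M\end{pmatrix}.$$
Its determinant is $c^p$, so $-\log\det\Delta=k\log(1+T)$. All $\xi_i^2$ equal $c$, except for $k$ that equal $c(1+T)$, so $\sum_ig(\xi_i)\le ckT$. Since $BY=0$, the third term of (\ref{eq:G}) is $cR\|A\|_F^2\le T$.

The non-zero off-diagonal entries of $\Delta$ are $2kM$ entries of size $\sigma/\sqrt{1+T}\le M^{-1/2}$, and fewer than $k^2$ entries between hubs. The penalty is thus $\lesssim\rho(kM^{1-q/2}+k^2)\lesssim kT$. Hence $D\le G\lesssim kT$. Finally, the norm of a positive definite matrix is at most the sum of the norms of its two diagonal blocks, so $\|\Delta\|\le N+1$.

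\emph{Part (ii).} We read $\beta$ off one well chosen column of $\Theta$. Put $Q=Kk\le\nu^2$. By (\ref{eq:GD}), $G(\Theta)\le2QT$, so
\begin{equation}\label{eq:three}
\sum_i(\xi_i-\sqrt c)^2\le2QT,\qquad\tr(B\Theta B^\T)\le\frac{2QT}R,\qquad\sum_{i\ne j}|\Delta_{ij}|^q\le C_0QM^{1-q/2}
\end{equation}
for a constant $C_0$. Let $\mathcal J$ be the set of leaves $j$ with
\begin{equation}\label{eq:good}
\xi_j\ge\sqrt c/2\qquad\text{and}\qquad\sum_{i:\,i\ne j}|\Delta_{ij}|^q\le4C_0QM^{-q/2}.
\end{equation}
At most $8QT/c=8Q\sigma^2M/c\le M/4$ leaves fail the first condition, and at most $M/4$ fail the second. So $|\mathcal J|\ge M/2$.

Let $\bar q=\max\{q,1\}$, with conjugate exponent $q'\in(2,\infty]$. For $j\in\mathcal J$, the off-diagonal part of column $j$ of $\Delta$ has $l_{\bar q}$ norm $\lesssim Q^{1/q}M^{-1/2}$. By (\ref{eq:three}), the vector with entries $1+\xi_i$ has $l_{q'}$ norm $\lesssim p^{1/q'}+\sqrt{QT}$. H\"older's inequality gives
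$$\sum_{i:\,i\ne j}(1+\xi_i)|\Delta_{ij}|\lesssim Q^{1/q}\big(p^{1/q'-1/2}+\sigma\sqrt Q\big),$$
so this sum is at most $\min\{1,\sqrt c/4\}$. There are two consequences:
\begin{equation}\label{eq:cons}
\|\Delta_{\mathcal{JJ}}\|\le2,\qquad z_j:=\sum_{i\text{ a leaf}}\xi_i\Delta_{ij}\ge\sqrt c/4\quad(j\in\mathcal J).
\end{equation}

Let $\Delta_j$ be column $j$ of $\Delta$, and let $P$ be the coordinate projection onto $\mathcal J$. Since $\|\Delta^{1/2}P\|^2=\|\Delta_{\mathcal{JJ}}\|$,
$$\sum_{j\in\mathcal J}\|B\xi\Delta_j\|^2=\|B\xi\Delta P\|_F^2\le2\|B\xi\Delta^{1/2}\|_F^2=2\tr(B\Theta B^\T)\le\frac{4QT}R .$$
Fix $j\in\mathcal J$ with $\|B\xi\Delta_j\|^2\le8Q\sigma^2/R$, and for each hub $h$ set
$$\beta_h=-\frac{\xi_h\Delta_{hj}}{\sigma z_j}.$$
Then $B\xi\Delta_j=\sigma z_j(y-A\beta)$, so (\ref{eq:cons}) gives $\|A\beta-y\|^2\le128Q/(cR)$.

Since $\sigma=\sqrt{T/M}$, we also have $|\beta_h|\lesssim u_hv_h$, where $u_h=\xi_h/\sqrt T$ and $v_h=\sqrt M|\Delta_{hj}|$. As $s/2+s/q=1$, Young's inequality gives $(u_hv_h)^s\le u_h^2+v_h^q$. By (\ref{eq:three}), $\sum_hu_h^2\le2cN/T+4Q$. By (\ref{eq:good}), $\sum_hv_h^q\le4C_0Q$. Hence $\sum_h|\beta_h|^s\lesssim Q$.
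\end{proof}

\subsection{Completing the reduction}

We may take $K\ge2$ to be an integer. Let $C$ be as in Lemma \ref{lem:transfer} and put $K'=C^2K$. Let $\tau_1,\tau_2$ be as in Lemma \ref{lem:lc} for $K'$. Given a formula, form the Label Cover instance with $\delta=\tau_2^s/(16K')$ and its system $(A,y)$. Choose an integer $R\ge4K'k/\tau_1^2$ of that order. Construct $S$ with $p=(2\max\{m,N,CK,R\})^C$, and set $\tau=CkT$.

If the formula is satisfiable, then $D^*\le\tau$ by Lemma \ref{lem:transfer}(i). Conversely, suppose that $D(\Theta)\le K\tau$ for some $\Theta$. Lemma \ref{lem:transfer}(ii), with $CK$ in place of $K$, yields $\beta$ with $\sum_h|\beta_h|^s\le K'k$ and $\|A\beta-y\|\le\tau_1/2$. By Lemma \ref{lem:lc} the value exceeds $\delta$, so the formula is satisfiable.

Both $1/\delta$ and $1/\tau_1$ are polynomial in $K$, so $p$ and the running time are $n_0^{O(\log K)}$. Fixed $K$ gives the first assertion. For the second, take $\log K\asymp(\log n_0)^t$ with $t>1/\varepsilon$. The reduction is then quasi-polynomial and $(\log p)^{1-\varepsilon}=o(\log K)$. \qed

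An algorithm that returns a nearly optimal matrix also approximates $D^*$, by evaluating (\ref{eq:G}) and using (\ref{eq:GD}). Note too that the reduction works with any larger $p$ that is still polynomially bounded.

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\begin{proof}[Proof of (a)]
In terms of $\Theta$,
\begin{equation}\label{eq:F0}
F_0(\Theta)=-\log\det\Theta+(1-c)\sum_i\log\Theta_{ii}+\tr(S\Theta).
\end{equation}
Restrict $F$ to a segment of $\mathcal C_\Lambda$ with direction $E\ne0$, and ignore entries that vanish along the whole segment. The remaining entries vanish at finitely many points. At such a point the corresponding penalty terms are minimal, so the left derivative of $F$ does not exceed the right derivative. It suffices to show that $F''>0$ at every other point.

A diagonal rescaling changes $F-\tr(S\Theta)$ by a constant, so we may assume that the point in question has $\Theta=\Delta$. Put $H=\|\Delta^{-1/2}E\Delta^{-1/2}\|_F^2>0$ and $e_i=E_{ii}$. Then
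\begin{equation}\label{eq:H}
\|E\|_F^2\le\Lambda^2H,\qquad\|e\|^2\le\Lambda H .
\end{equation}
For the second bound, let $U=\diag(e)$ and note that
$$\|e\|^2=\tr(UE)\le\sqrt{H\tr(U\Delta U\Delta)}\le\sqrt{H\Lambda\tr(U\Delta U)}=\sqrt{H\Lambda}\,\|e\| .$$
By (\ref{eq:F0}) and (\ref{eq:H}), $F_0''=H-(1-c)\|e\|^2\ge(1-\max\{1-c,0\}\Lambda)H$.

Along the segment, the penalty on entry $(i,j)$ is $\rho$ times
$$f_{ij}(t)=|\Delta_{ij}+tE_{ij}|^q\,w(t),\qquad w(t)=\{(1+te_i)(1+te_j)\}^{-q/2}.$$
The function $w$ is log-convex, so $w''\ge0$ and
$$f_{ij}''(0)\ge q(q-1)|\Delta_{ij}|^{q-2}E_{ij}^2-q^2|\Delta_{ij}|^{q-1}|E_{ij}|\,|e_i+e_j| .$$
For $q=1$, Cauchy--Schwarz and (\ref{eq:H}) give
$$\sum_{i\ne j}f_{ij}''(0)\ge-2\sqrt p\,\|e\|\,\|E\|_F\ge-2\sqrt p\,\Lambda^{3/2}H .$$
For $q>1$, minimising over $|E_{ij}|$ gives $f_{ij}''(0)\ge-\frac14\gamma_q|\Delta_{ij}|^q(e_i+e_j)^2$. Also $\sum_j\Delta_{ij}^2=(\Delta^2)_{ii}\le\Lambda$, so $\sum_j|\Delta_{ij}|^q\le p^{1-q/2}\Lambda^{q/2}$. Therefore
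$$\sum_{i\ne j}f_{ij}''(0)\ge-\gamma_q\sum_ie_i^2\sum_j|\Delta_{ij}|^q\ge-\gamma_q\,p^{1-q/2}\Lambda^{1+q/2}H .$$
In both cases the hypothesis gives $F''>0$.
\end{proof}

\begin{proof}[Proof of (b)]
We split each variable into $r$ parts, in a way that multiplies the penalty by $r^2$ and leaves the likelihood unchanged.

Choose a rational $b'\in[0,b)$ with
$$2b'\le a<1-q/2+b'(1+q/2).$$
If $a/2<b$ then $b'=a/2$ works, because $a<2$. Otherwise take $b'$ slightly below $b$. For a dimension $\bar p$, put $r=\lceil\bar p^{\,b'/(1-b')}\rceil$, $p=r\bar p$ and $\bar\rho=r^2\rho_p$. Then $\bar\rho\asymp\bar p^{\,-\bar a}$, where $\bar a=(a-2b')/(1-b')\in[0,1-q/2)$.

Apply Appendix \ref{app:hard} with penalty parameter $\bar\rho$ and $K=3$, using bars for the resulting problem in dimension $\bar p$. Take $\bar p$ polynomially large, so that $\tau\ge4$ and $r(N+1)+1\le p^b$. If the formula is satisfiable, some $\bar\Theta\in\mathcal C_{N+1}$ has $\bar D(\bar\Theta)\le\tau$. Otherwise $\bar D>3\tau$ everywhere.

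Index the $p$ new variables by pairs $(i,l)$ with $i\le\bar p$ and $l\le r$, listing those with $l=1$ first. Define the matrix $\Gamma$, of determinant 1, by $(\Gamma x)_{i1}=x_{i1}$ and $(\Gamma x)_{il}=x_{il}-x_{i1}$ for $l\ge2$. For $\eta>0$ to be chosen, set
$$S=\Gamma^\T\begin{pmatrix}\bar S&0\\0&\eta^{-2}I\end{pmatrix}\Gamma .$$
Represent any $\Theta\in\mathcal S$ as the Gram matrix of vectors $v_{il}$, and let $\bar\Theta$ be the Gram matrix of the $v_{i1}$. Write $D_0(\Theta)=\tr(S\Theta)-\log\det(S\Theta)-p$ and $g(x)=x^2-2\log x-1$. Fischer's inequality for $\Gamma\Theta\Gamma^\T$ gives
\begin{equation}\label{eq:split}
D_0(\Theta)\ge\bar D_0(\bar\Theta)+\sum_i\sum_{l\ge2}g\big(\|v_{il}-v_{i1}\|/\eta\big).
\end{equation}
Conversely, every $\bar\Theta$ has an extension with $D_0(\Theta)=\bar D_0(\bar\Theta)$. To obtain it, take the differences $v_{il}-v_{i1}$ of length $\eta$, orthogonal to each other and to all $v_{j1}$.

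Put $w_0=3\tau+\rho p^2$ and suppose that $D_0(\Theta)\le w_0$. By (\ref{eq:split}), $\|v_{il}-v_{i1}\|\le\eta(1+\sqrt{w_0})$. Each eigenvalue $x$ of $\bar S\bar\Theta$ has $x-\log x-1\le w_0$, so $\|v_{i1}\|^2\ge e^{-w_0-1}/\|\bar S\|$. We can therefore fix a rational $\eta$ of polynomial bit length such that, for all such $\Theta$ and all indices,
$$|\Delta_{il,jl'}-\bar\Delta_{ij}|\le\frac1{2(1+\rho)p^2}.$$
It follows that $\|\Delta\|\le r\|\bar\Delta\|+1$. Since $t^q$ is 2-Lipschitz on $[0,1]$, it also follows that the penalty of $\Theta$ is within 1 of
$$\bar\rho\sum_{i\ne j}|\bar\Delta_{ij}|^q+w_1,\qquad\text{where } w_1=\rho\,\bar p\,r(r-1)\le\rho p^2 .$$

If the formula is satisfiable, the extension of $\bar\Theta$ thus lies in $\mathcal C_{p^b}$ and has $D\le\tau+w_1+1$. If it is not, every $\Theta$ has $D\ge3\tau+w_1-1$. This follows from (\ref{eq:split}) when $D_0(\Theta)\le w_0$, and is immediate otherwise. The two bounds differ by at least 6, and $F-D=\log\det S+p$ can be computed to any fixed accuracy in polynomial time.
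\end{proof}

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

\begin{proof}
Implied constants depend only on $\kappa$ and $L$, and $C$ is chosen last. By scale invariance, assume that $\Sigma$ has unit diagonal. Then $\|\Theta^*\|\le\kappa$ and $1\le\Theta^*_{ii}\le\kappa$.

Put $Z=S-\Sigma$, and recall that $nS$ is Wishart with $n-1$ degrees of freedom. Bernstein's inequality and the standard bound for sample covariance matrices \citep[Sections 2.8 and 4.7]{vershynin} show that, with probability at least $1-p^{-2}$,
$$\max_{i,j}|Z_{ij}|\lesssim\sqrt{\log p/n},\qquad\text{and also}\quad\|Z\|\lesssim\sqrt{p/n}\ \text{ if }n\ge p .$$
We work on this event. Let $\bar L=2L$ if $L<\infty$, and $\bar L=2\kappa$ otherwise. For large $C$ we have $\rho\le1/2$ and $\max_{i,j}|Z_{ij}|\le\rho/\bar L^2$. In particular $S_{ii}\in[1/2,3/2]$ and $\Theta^*\in\mathcal F_L$.

Let $\hat\Theta$ be stationary. Write $E=\Theta^*-\hat\Theta$, $J=J(\hat\Theta)$ and $t_i^2=\Theta^*_{ii}/\hat\Theta_{ii}$.

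\emph{Step 1: a property of the loss.} For every symmetric $W$ with $\|W\|\le1/(4\kappa)$,
\begin{equation}\label{eq:young}
\tr(WE)\le J/2+\kappa^2\|W\|_F^2 .
\end{equation}
To see this, let $\Sigma^{1/2}\hat\Theta\Sigma^{1/2}$ have eigenvalues $1+x_l>0$ and orthonormal eigenvectors $u_l$. Then $J=\sum_lx_l^2/(1+x_l)$ and $\tr(WE)=\sum_lw_lx_l$, where $w_l=-u_l^\T\Sigma^{-1/2}W\Sigma^{-1/2}u_l$. We have $|w_l|\le1/4$ and $\sum_lw_l^2\le\kappa^2\|W\|_F^2$. It remains to note that
$$wx\le\frac{x^2}{2(1+x)}+w^2\qquad(|w|\le1/4,\ x>-1).$$
For $x\le1$ this follows from $wx\le x^2/4+w^2$, and for $x>1$ from $wx\le x/4$.

\emph{Step 2: the diagonal.} Increasing $\hat\Theta_{ii}$ does not increase the penalty. If the cap is inactive at $i$, stationarity therefore gives
$$0\le S_{ii}-(\hat\Theta^{-1})_{ii}+(1-c)/\hat\Theta_{ii}\le S_{ii}-c/\hat\Theta_{ii}.$$
Whether or not the cap is active, $\hat\Theta_{ii}\ge1/3$, and so $t_i^2\le3\kappa$.

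Let $\mathcal B=\{i:\hat\Theta_{ii}>\bar L\}$, and note that $t_i^2\ge1/\bar L$ for $i\notin\mathcal B$. If $L<\infty$ then $\mathcal B$ is empty. Otherwise $-E_{ii}>\kappa$ on $\mathcal B$. Apply (\ref{eq:young}) to $-1/(4\kappa)$ times the coordinate projection onto $\mathcal B$. This gives $|\mathcal B|/4\le J/2+|\mathcal B|/16$, so $|\mathcal B|\le3J$.

\emph{Step 3: the basic inequality.} In $|\Delta_{ij}|=|\Theta_{ij}|\,(\Theta_{ii}\Theta_{jj})^{-1/2}$, the first factor is convex. Its derivative at $\hat\Theta$ in direction $E$ is thus at most $|\Theta^*_{ij}|-|\hat\Theta_{ij}|$. The second factor has logarithmic derivative $1-(t_i^2+t_j^2)/2$. So the derivative of $|\Delta_{ij}|$ is at most
$$t_it_j|\Delta^*_{ij}|-\tfrac12(t_i^2+t_j^2)|\hat\Delta_{ij}|\le t_it_j\big(|\Delta^*_{ij}|-|\hat\Delta_{ij}|\big).$$
Apart from the weight $t_it_j$, this is the bound that convexity would have supplied. Since $J=\tr((\hat\Theta^{-1}-\Sigma)E)$, stationarity towards $\Theta^*$ and (\ref{eq:F0}) give
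\begin{equation}\label{eq:basic}
J\le\tr(ZE)+3\rho\sum_i|E_{ii}|+\rho\sum_{i\ne j}t_it_j\big(|\Delta^*_{ij}|-|\hat\Delta_{ij}|\big).
\end{equation}

\emph{Step 4: the error bound.} Let $Z'$ be $Z$ with its $\mathcal B^c\times\mathcal B^c$ block set to zero. For a non-edge with $i,j\notin\mathcal B$,
$$|Z_{ij}E_{ij}|\le\rho|\hat\Delta_{ij}|/\bar L\le\rho\,t_it_j|\hat\Delta_{ij}|,$$
so its noise term in (\ref{eq:basic}) is cancelled by its penalty term. The penalty terms of the other non-edges are non-positive.

For an edge, use $\hat\Delta_{ij}=t_it_j\Delta^*_{ij}-E_{ij}/(\hat\xi_i\hat\xi_j)$. The product $t_it_j$ lies between $t_i^2$ and $t_j^2$, and $|t_i^2-1|\le3|E_{ii}|$. Hence
$$|\hat\Delta_{ij}-\Delta^*_{ij}|\le3|E_{ij}|+3|\Delta^*_{ij}|\big(|E_{ii}|+|E_{jj}|\big).$$
If $d_i$ is the degree of $i$, then $\sum_{j\ne i}|\Delta^*_{ij}|\le\sum_{j\ne i}|\Theta^*_{ij}|\le\kappa\sqrt{d_i}$. Define $W_{ij}=\rho\operatorname{sign}(E_{ij})$ on edges, $W_{ii}=\rho(1+\sqrt{d_i})\operatorname{sign}(E_{ii})$, and $W_{ij}=0$ elsewhere. The preceding bounds show that, for a constant $C_1\ge1$,
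\begin{equation}\label{eq:W}
\rho\sum_{\{i,j\}\in\mathcal E}|\hat\Delta_{ij}-\Delta^*_{ij}|\le C_1\tr(WE),\qquad J\le\tr\big((C_1W+Z')E\big).
\end{equation}
Here $\|W\|\le3\rho\omega$ and $\|W\|_F^2\le6(p+|\mathcal E|)\rho^2$. If $L<\infty$ then $Z'=0$. Otherwise
$$\|Z'\|\le2\|Z\|\lesssim C^{-1/2},\qquad\|Z'\|_F^2\le2|\mathcal B|\,\|Z\|^2\lesssim J/C .$$
For large $C$, we may thus apply (\ref{eq:young}) to $C_1W+Z'$, which gives $J\lesssim(p+|\mathcal E|)\rho^2+J/C$. Absorbing the last term, $J\lesssim(p+|\mathcal E|)\rho^2$. Applying (\ref{eq:young}) to $W$ in the first inequality of (\ref{eq:W}) completes the proof of (a).

\emph{Step 5: uniqueness.} Under the hypothesis of (b), with $C$ large, every stationary point has $J\le1/2$. Then all $x_l\in[-1/2,1]$, so $\Theta^*/2\preceq\hat\Theta\preceq2\Theta^*$ and $\hat\Theta\in\mathcal C_{4\kappa}$. Since $|1-c|\le\rho$ and $\rho\sqrt p\le C^{-1/2}$, Theorem \ref{thm:threshold}(a) shows that $F$ is strictly convex on this cone. Two distinct stationary points would each be the unique minimiser of $F$ on the segment joining them, which is impossible. A global minimiser exists and is stationary, so (b) follows.
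\end{proof}

\section{Proof of Proposition \ref{prop:collapse}}\label{app:collapse}

\begin{proof}
Standardise $S$ to have unit diagonal, and put $r=n-1$ and $c_0=r/p$. Almost surely $S$ has rank $r$ and all its $r\times r$ principal submatrices are non-singular. Each column is then a combination of the others, so the orthogonal projection $P$ onto the null space has positive diagonal. By (\ref{eq:F0}), $F(I+tP)=(r-cp)\log t+O(1)$ as $t\to\infty$. So a minimiser can exist only if $c\le c_0$.

Let $\hat\Theta=c\,\Theta$ be a minimiser, and put
$$\ell=-\log\det\hat\Delta\ge0,\qquad\psi=\tr(S\Theta)-\sum_i\log\Theta_{ii}-p .$$
The inequality $F(\hat\Theta)\le F(cI)$ gives $\ell+c\psi\le0$. Hence $\psi\le0$ and $\ell+c_0\psi\le0$.

For a set $\mathcal A$ of $r$ indices, let $\Omega$ be the Schur complement of $\Theta_{\mathcal A^c\mathcal A^c}$ in $\Theta$. Padded with zeros, $\Omega$ is at most $\Theta$ in the positive semidefinite order. Therefore
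\begin{align*}
\ell+\log\det\hat\Delta_{\mathcal A^c\mathcal A^c}-\sum_{i\in\mathcal A}\log\Theta_{ii}+c_0\tr(S\Theta)
&\ge-\log\det\Omega+c_0\tr(S_{\mathcal{AA}}\Omega)\\
&\ge r+\log\det(c_0S_{\mathcal{AA}}).
\end{align*}
Averaging over all $\mathcal A$ and using $\ell+c_0\psi\le0$ gives
$$\operatorname{ave}_{\mathcal A}\big(-\log\det\hat\Delta_{\mathcal A^c\mathcal A^c}\big)\le V:=r\log(p/r)-\operatorname{ave}_{\mathcal A}\log\det S_{\mathcal{AA}} .$$

Fix a matching. By Fischer's inequality, $-\log\det\hat\Delta_{\mathcal A^c\mathcal A^c}$ is at least the sum of $\hat\Delta_{ij}^2$ over the matched pairs that avoid $\mathcal A$. Each pair avoids a fraction at least $(1-n/p)^2\ge1/4$ of the sets $\mathcal A$. As $\mathcal E$ is a union of at most $2d$ matchings, $\sum_{\mathcal E}\hat\Delta_{ij}^2\le8dV$.

The variable $V$ is non-negative and does not depend on $c$ or $\rho$. The Bartlett decomposition and the bounds $\log i-2\le\mathbb E\log\chi_i^2\le\log i$ give
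$$\mathbb E\log\det S_{\mathcal{AA}}\ge-r\log\kappa+\sum_{i=1}^r\big(\mathbb E\log\chi^2_i-\mathbb E\log\chi^2_r\big)\ge-r(3+\log\kappa).$$
So $\mathbb EV\le r\{3+\log(\kappa p/r)\}\le n\{3+\log(\kappa p/n)\}$, and Markov's inequality finishes the proof.
\end{proof}

\end{document}
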